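# A Short Proof of Hirose's Theorem on Blow-up Algorithms and Real Log Canonical Thresholds of Sum-of-Products Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirose proved that certain blow-up algorithms for sum-of-products (sop) polynomials halt. He also bounded the real log canonical threshold (RLCT) of a non-negative sop polynomial by a linear programming problem, and showed that for binomials the bound is exact and has a closed form. This paper gives a short, elementary proof of all these statements.

The first part treats binomials in any number of variables. One lemma on integer vectors stops both loops of the algorithm. A lemma on $d$ straight lines produces the monomial needed to estimate the zeta function.

The second part treats general sop polynomials. Halting follows by induction on the terms, and the bound on the RLCT follows by integrating over a box. For binomials the inequalities form a cycle, which gives exactness and the closed form together, without linear programming theory or convex separation.

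An index set in the printed closed form is corrected along the way.

## 1 Introduction

The main theorem of Hirose [6] has two parts, one on blow-up algorithms and one on the RLCT. The original proof obtains the second from the first by following the exponents through the blow-up tree. This paper proves the two parts independently.

This section recalls the zeta function, then reviews previous studies and explains what is simplified.

### 1.1 zeta function and real log canonical threshold

In Bayesian learning theory, the RLCT is the leading coefficient of the expected generalization error [12]. Let $f\geq0$ be a non-zero polynomial on $\mathbb R^d$, let $W$ be a compact set containing $[0,1]^d$, and let

$$|g(w)|=\prod_{h=1}^d|w_h|^{s_h-1}$$

with real numbers $s_h>0$. The **zeta function** is

$$\zeta(z)=\int_W f(w)^z|g(w)|\,dw\qquad(\Re z>0).$$

As in [6], the definition of the RLCT presupposes the standard meromorphic continuation of $\zeta$ to $\mathbb C$, whose poles are negative real numbers [1, 12]. The **RLCT** is the number $\lambda$ such that $-\lambda$ is the largest pole. If there is no pole, put $\lambda=\infty$ and $1/\lambda=0$.

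The continuation is used only to translate this definition into a statement about

$$Z(c)=\int_W f(w)^{-c}|g(w)|\,dw\in(0,\infty]\qquad(c>0).$$

The translation is a classical argument of Landau.

**Proposition 1.1.** *$Z(c)$ is finite for $c<\lambda$ and infinite for $c>\lambda$.*

*Proof.* Multiplying $f$ by a positive constant changes neither the poles nor the finiteness of $Z(c)$, so assume $f\leq1$ on $W$. Then $L=-\log f$ is non-negative on $W$ and finite almost everywhere. Monotone convergence and differentiation under the integral sign give

$$Z(c)=\int_W e^{(1+c)L}f|g|\,dw=\sum_{m\geq0}\frac{(1+c)^m}{m!}\int_W L^mf|g|\,dw=\sum_{m\geq0}\frac{\zeta^{(m)}(1)}{m!}(-c-1)^m.$$

This is the Taylor series of $\zeta$ at $1$, evaluated at $-c$. Its radius of convergence is the distance $1+\lambda$ from $1$ to the nearest pole. ∎

All later estimates concern $Z(c)$. They therefore also prove the theorem with no assumption about continuation, if $\lambda$ is defined as the convergence threshold of $Z$.

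### 1.2 previous studies

#### 1.2.1 definition of sum-of-products polynomial

For $a\in\mathbb N_0^d$, write $w^a=\prod_h w_h^{a_h}$. A **sop polynomial** with $n$ terms is

$$f(w)=\sum_{j=1}^n w^{a_{*j}},$$

where the multi-indexes $a_{*j}=(a_{1j},\ldots,a_{dj})\in\mathbb N_0^d$ are distinct. It is a **binomial** if $n=2$.

Suppose that $f=w^m u$ with $u$ analytic. Then $f$ is a **normal crossing** if $u$ has no zero, and a **local normal crossing** if $u(0)\neq0$. Comparing Taylor expansions shows that a sop polynomial is a local normal crossing exactly when one of its terms divides all the others.

#### 1.2.2 blow-up algorithms and RLCT

Making two monomials comparable by blow-ups of codimension two is a known technique. See Goward [4], Zeillinger [13], and Gaube and Schober [3, §4]. The argument closest to ours is Zeillinger's, which is also described in [2, §4.2]. He selects a largest and a smallest component of the difference $v$ of two multi-indexes. Progress is measured lexicographically by $\max v-\min v$ and the number of extreme components.

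The RLCT bound is a form of the Newton polyhedron bound, which goes back to Varchenko [11]; see also Kollár [8]. Exactness for monomial ideals was proved by toric methods by Howald [7] in the complex case and by Lin [9, Theorem 1.3] in the real case with integer $s_h$.

McNeal and Zeytuncu [10] and Guenancia [5] proved Howald's theorem by direct integration, and [10] is closest to our treatment. To match convergence with divergence, [10] uses the description of the Newton polyhedron by half-spaces, and [5] uses the Hahn–Banach theorem.

#### 1.2.3 novelty and utility of this study

The proof in [6] uses a separate bivariate theory, monotonicity of four sequences along the Euclidean algorithm, quadratic invariants, a three-case halting analysis, trees with a prescribed weight, and Cramer's formula for basic solutions. None of these is needed here.

The shortest alternative we know would adapt [13] and [10], and then solve the linear programming problem to obtain the closed form. The present proof shortens that route in two ways.

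- **The closed form is the starting point.** Lemma 3.4 turns it directly into a convergent majorant. This removes both the convex separation step and the classification of basic solutions. It is the main simplification.
- **One lemma handles both loops.** Hirose's algorithm keeps its center after the selected components have ceased to be extreme, so the invariants of [13] and [3, §4] need not drop at each step. The second step of $(6,6,-2)\to(4,6,-2)\to(2,6,-2)$ is an example. Lemma 3.2 is a streamlined form of Zeillinger's idea which allows such steps and also stops the inner loop.

The remaining ingredients are known, and each is proved below. The geometric mean estimate is the method of [10], and the box estimate is a form of the usual weighted bound [8, 10]. Lemma 3.4 is an instance of Helly's theorem for intervals. Propositions 3.1 and 3.6 are short observations that also appear in [6].

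## 2 Algorithms and main theorem

This section restates Algorithms 2.1–2.3 and Main theorems 2.4 and 2.5 of [6].

The blow-up with center $\{w_i=w_k=0\}$ has two charts, which are the two children of a node in the **blow-up tree**. One chart substitutes $w_iw_k$ for $w_k$, and the other substitutes it for $w_i$. They change one component of each multi-index $a$, namely

$$a_i\mapsto a_i+a_k\qquad\text{or}\qquad a_k\mapsto a_i+a_k.\tag{2.1}$$

These maps are linear and injective. They preserve divisibility of monomials and evenness of multi-indexes. The monomial $g$ is transformed too and multiplied by the Jacobian. It affects no decision of the algorithms, so we omit it from their description.

For a binomial $w^a+w^b$ at the current node, put $v=a-b$. Call $v$ **mixed** if it has a positive and a negative component, that is, if neither term divides the other.

**Algorithm 2.1 (blow-up between variables).** Two indexes $i,k$ are given. If $v_iv_k\geq0$, stop. Otherwise blow up $\{w_i=w_k=0\}$ and repeat in both charts with the same $i,k$.

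**Algorithm 2.2 (blow-up between terms).** If $v$ is not mixed, stop. Otherwise choose any $i,k$ with $v_i=\max v$ and $v_k=\min v$. These are variables of maximum degree in the two terms after the common factor is removed. Run Algorithm 2.1 and repeat at each of its leaves.

**Algorithm 2.3 (local normal crossing blow-up).** Start with counters $(n_1,n_2)=(1,2)$. If the polynomial is a local normal crossing, stop. Otherwise run Algorithm 2.2 on terms $n_1$ and $n_2$, applying every substitution to the whole polynomial. At each leaf, one of these two terms divides the other. Keep the counter of the divisor, replace the other counter by $\max(n_1,n_2)+1$, and repeat.

The pseudo-code of [6] writes the first two stopping tests as "normal crossing". We have stated them in the form used in its proof [6, §3.2.1]. In particular, the test of Algorithm 2.1 concerns only the two selected variables.

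**Main theorem 2.4 (blow-up algorithms).** *For a non-negative sop binomial, Algorithm 2.2 returns a finite tree whose leaves are normal crossings. For a non-negative sop polynomial, Algorithm 2.3 returns a finite tree whose leaves are local normal crossings.*

Let $S_{d-1}=\{\alpha\in\mathbb R_{\geq0}^d\mid\sum_h\alpha_h=1\}$ and

$$\delta=\max_{\alpha\in S_{d-1}}\ \min_{1\leq j\leq n}\ \sum_{h=1}^d\alpha_h\frac{a_{hj}}{s_h}.\tag{2.2}$$

For $n=2$, define also

$$\nu_h=\frac{\max(a_{h1},a_{h2})}{s_h},\qquad \mu_h=\frac{\min(a_{h1},a_{h2})}{s_h},$$

$$H=\{(h,k)\mid(a_{h1}-a_{h2})(a_{k1}-a_{k2})<0\},$$

$$\pi_{hk}=\frac{\nu_h\nu_k-\mu_h\mu_k}{\nu_h+\nu_k-\mu_h-\mu_k}\quad((h,k)\in H),\qquad D=\max\Big\{\max_h\mu_h,\ \max_{(h,k)\in H}\pi_{hk}\Big\}.$$

The maximum over $H$ is omitted if $H$ is empty.

**Main theorem 2.5 (RLCT of sop polynomial).** *Every non-negative sop polynomial satisfies $1/\lambda\geq\delta$. If $n=2$, then $1/\lambda=\delta=D$.*

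**Note.** The statement printed in [6] lets $H$ contain all pairs $h\neq k$ with $\nu_h>\mu_h$ and $\nu_k>\mu_k$. The condition of opposite signs is missing there, although the proofs in [6, §3.2.2 and §3.3.2] use it. The condition is necessary. For $f=w_1^4w_2^4+w_3^2$ and $s=(1,1,1)$, the pair $(1,2)$ would contribute $2$, whereas

$$\delta=\max_{\alpha\in S_2}\min\{4(\alpha_1+\alpha_2),\,2\alpha_3\}=\frac43.$$

## 3 Proof of main theorem

We treat binomials first and general sop polynomials second. In each case the algorithm comes before the RLCT.

### 3.1 case of sop binomial

**Proposition 3.1.** *All exponents of a non-negative sop binomial are even.*

*Proof.* Set every variable except $w_h$ equal to $1$. With $p=a_{h1}$ and $q=a_{h2}$, this gives $x^p+x^q\geq0$ for all real $x$. If $p$ is odd, taking $x=-y$ gives $y^p\leq y^q$ for all $y>0$, so $p=q$. The value at $x=-1$ is then $-2$, a contradiction. The same applies to $q$. ∎

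#### 3.1.1 blow-up algorithm for sop binomial

Call a component of a vector **extreme** if it is a largest or a smallest one.

**Lemma 3.2.** *Suppose that an integer vector is changed infinitely many times. Each step replaces one component by an integer strictly between the current minimum and maximum. Then only finitely many steps replace an extreme component.*

*Proof.* The intervals from the minimum to the maximum are nested and have integer endpoints. From some step on, they are therefore all equal to one interval $[m,M]$. A component replaced after that step stays in $(m,M)$ forever, so it is never extreme again. There are only finitely many components. ∎

**Theorem 3.3.** *Algorithm 2.2 halts for every sop binomial. If the binomial is non-negative, every leaf is a normal crossing.*

*Proof.* A blow-up is performed only when $v_iv_k<0$. By (2.1), each chart replaces one of $v_i,v_k$ by $v_i+v_k$, which lies strictly between them.

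Suppose that the tree is infinite. Since it is binary, it has an infinite branch by König's lemma. Along this branch every call of Algorithm 2.1 ends, by Lemma 3.2 applied to the pair $(v_i,v_k)$, both of whose components are always extreme. Hence the branch contains infinitely many calls. But the first step of each call replaces an extreme component of $v$. This contradicts Lemma 3.2 applied to $v$.

At a leaf, $v$ is not mixed. After ordering the two terms, the binomial is $w^b(1+w^v)$ with $v\in\mathbb N_0^d$. If the original binomial is non-negative, then $v$ is even by Proposition 3.1 and (2.1). Thus $1+w^v\geq1$ everywhere. ∎

#### 3.1.2 RLCT of sop binomial

Consider the $d$ lines

$$\ell_h(\theta)=\frac{(1-\theta)a_{h1}+\theta a_{h2}}{s_h}\qquad(0\leq\theta\leq1).$$

The end values of $\ell_h$ are $\mu_h$ and $\nu_h$ in some order, so its slope is $\pm\sigma_h$, where $\sigma_h=\nu_h-\mu_h$. A pair belongs to $H$ exactly when one of its lines rises and the other falls. For such a pair,

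$$\frac{\sigma_k\ell_h(\theta)+\sigma_h\ell_k(\theta)}{\sigma_h+\sigma_k}=\pi_{hk}\qquad\text{for all }\theta.\tag{3.1}$$

Indeed, the slopes cancel, and at one endpoint the numerator is $\sigma_k\nu_h+\sigma_h\mu_k=\nu_h\nu_k-\mu_h\mu_k$.

**Lemma 3.4.** *There is $\theta\in[0,1]$ such that $\ell_h(\theta)\leq D$ for every $h$.*

*Proof.* Every rising line starts at $\mu_h\leq D$. Let $\theta$ be the largest point of $[0,1]$ at which all rising lines are at most $D$. A constant line equals $\mu_h\leq D$, so it remains to consider a falling line $\ell_k$.

If $\theta=1$, then $\ell_k(\theta)=\mu_k\leq D$. If $\theta<1$, some rising line has $\ell_h(\theta)=D$. Then $\ell_k(\theta)>D$ would give $\pi_{hk}>D$ by (3.1), contrary to the definition of $D$. ∎

**Theorem 3.5.** *Every non-negative sop binomial satisfies $1/\lambda\leq D\leq\delta$.*

*Proof.* Take $\theta$ from Lemma 3.4. Both terms of $f$ are non-negative by Proposition 3.1, so $f$ is at least their weighted geometric mean. Off the coordinate hyperplanes, this reads

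$$f(w)\geq|w^{a_{*1}}|^{1-\theta}|w^{a_{*2}}|^{\theta}=\prod_{h=1}^d|w_h|^{s_h\ell_h(\theta)}.$$

Choose $R$ with $W\subset[-R,R]^d$. If $c>0$ and $cD<1$, then $1-c\ell_h(\theta)>0$ for every $h$, and hence

$$Z(c)\leq\prod_{h=1}^d\int_{-R}^R|x|^{s_h(1-c\ell_h(\theta))-1}\,dx<\infty.$$

By Proposition 1.1, every such $c$ is at most $\lambda$. Thus $1/\lambda\leq D$, including when $D=0$.

For the second inequality, let $e_h$ denote the standard basis vectors. The minimum in (2.2) equals $\mu_h$ at $\alpha=e_h$. For $(h,k)\in H$, it equals $\pi_{hk}$ at

$$\alpha=\frac{\sigma_ke_h+\sigma_he_k}{\sigma_h+\sigma_k},$$

by (3.1) at the two endpoints. Hence $D\leq\delta$. ∎

### 3.2 case of general sop polynomial

#### 3.2.1 blow-up algorithm for general sop polynomial

**Proposition 3.6.** *Algorithm 2.3 halts for every sop polynomial, and every leaf is a local normal crossing.*

*Proof.* Put $N=\max(n_1,n_2)$. We claim that at each stopping test, term $\min(n_1,n_2)$ divides terms $1,\ldots,N-1$.

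This is trivial at the start. Substitutions preserve divisibility, so after a call of Algorithm 2.2 the kept term divides terms $1,\ldots,N$. The new counters are its index and $N+1$. This proves the claim by induction.

If $N$ reaches $n+1$, one term divides all the others. The terms are still distinct, so the polynomial is a local normal crossing and the branch stops. Each branch therefore contains at most $n-1$ calls, and each call produces a finite tree by Theorem 3.3. The whole tree is finite, and its leaves are local normal crossings by the stopping rule. ∎

Theorem 3.3 and Proposition 3.6 prove Main theorem 2.4.

#### 3.2.2 RLCT of general sop polynomial

**Theorem 3.7.** *Every non-negative sop polynomial satisfies $\delta\leq1/\lambda$.*

*Proof.* Let $\alpha$ attain the maximum in (2.2). For $0<t<1$, consider the box

$$B_t=\prod_{h=1}^d\big[0,\,t^{\alpha_h/s_h}\big]\subset W.$$

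On $B_t$, term $j$ is at most $t^{\sum_h\alpha_ha_{hj}/s_h}\leq t^\delta$, so $f\leq nt^\delta$. Moreover,

$$\int_{B_t}|g|\,dw=\prod_{h=1}^d\frac{t^{\alpha_h}}{s_h}=\frac{t}{s_1\cdots s_d}.$$

It follows that

$$Z(c)\geq\frac{t^{1-c\delta}}{n^c\,s_1\cdots s_d}.$$

For $0<c<\lambda$, the left side is finite by Proposition 1.1. Letting $t\to0$ forces $c\delta\leq1$. Now let $c$ increase to $\lambda$. ∎

*Proof of Main theorem 2.5.* The inequality is Theorem 3.7. For $n=2$, Theorems 3.5 and 3.7 give

$$\frac1\lambda\leq D\leq\delta\leq\frac1\lambda,$$

so the three numbers are equal. ∎

## 4 Application and discussion of main theorem

This section records two consequences of the proofs.

### 4.1 simplex upper bound

Let $f=\sum_jc_jw^{a_{*j}}$ be any non-zero real polynomial, and define the zeta function with $|f|$. Proposition 1.1 holds with the same proof, and on $B_t$ we have $|f|\leq\big(\sum_j|c_j|\big)t^\delta$. The proof of Theorem 3.7 therefore gives $\lambda\leq1/\delta$. This is the simplex upper bound for general polynomials in [6, §4.1].

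### 4.2 maximum degree selective blow-up

The proof of Theorem 3.3 remains valid if a call of Algorithm 2.1 is interrupted at any time after its first blow-up. Interrupting every call at that point gives the maximum degree selective algorithm, whose halting is listed as unproved in [6, §1.2.2]. That algorithm therefore halts for every sop binomial. This special case is Zeillinger's rule [13]; see also [3, Proposition 4.5].

## 5 Conclusions

This paper has reproved both parts of Hirose's main theorem, with the index set $H$ corrected, for all $d$, all $n$ and all real $s_h>0$.

- The algorithms halt because the range of the difference vector stabilizes, after which a replaced component is never extreme again (Sections 3.1.1 and 3.2.1).
- The simplex upper bound follows from the weighted volume of a box (Section 3.2.2).
- For binomials, exactness and the closed form both follow from the cycle $1/\lambda\leq D\leq\delta\leq1/\lambda$ (Sections 3.1.2 and 3.2.2).
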